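# Constant-Factor Pure Equilibria for All but an ε-Fraction of the Agents in Distributed Rumor Blocking

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a rumor cannot be told from genuine news, each agent opposing it can only try to enlarge its own cascade. Tong, Wu and Du introduced this *rumor-oblivious game* under the peer-to-peer independent cascade (PIC) model and asked when it has a pure equilibrium. We prove that for every $\varepsilon\in(0,1)$ there is a constant $\alpha=\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))$ with the following property. Every such game has a pure profile in which all but an $\varepsilon$-fraction of the agents obtain at least $1/\alpha$ of their best-response utility. The constant does not depend on the network, the number of agents or the action spaces, which may be arbitrary and different for each agent. As in the original game, all nodes share one cascade priority. We also show that the exceptional agents are unavoidable, since no constant factor works for all agents. The result is existential. It holds for every finite game in which each client goes to its favorite chosen action, including Voronoi games on arbitrary graphs.

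## I. Introduction

Corrections to a rumor rarely come from one place. News outlets, public bodies and individual users each start their own cascade, from the accounts they can reach and in pursuit of their own audience. The outcome of rumor blocking therefore depends on where these agents come to rest.

Tong, Wu and Du [1] studied two games of this kind. In the rumor-aware game, an agent is rewarded for the users it saves, and a pure Nash equilibrium always exists. In the rumor-oblivious game, an agent is rewarded for the users it activates. For this game they bounded the inefficiency of mixed equilibria. They also noted that real agents choose definite seed sets and that a pure equilibrium may not exist, and they left the conditions for its existence open.

Exact existence fails in very small examples. The natural question is then whether competing cascades are at least approximately stable, with a loss that does not grow with the system.

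Two features make this difficult. First, one agent can take the entire audience of another by arriving one step earlier, so sampling a mixed equilibrium gives no concentration. Second, utilities may lie on arbitrarily many scales, and the scale of each agent depends on what the others do. An error that is negligible for a national broadcaster may exceed the whole utility of a local account.

We show that approximate stability nevertheless holds on every network, once a small fraction of the agents is set aside.

**Contribution.** Our results are the following.

- For every $\varepsilon$ there is a constant $\alpha(\varepsilon)$ such that every rumor-oblivious game has a pure profile in which at most an $\varepsilon$-fraction of the agents can improve by more than a factor $\alpha(\varepsilon)$. The fraction may be measured with any weights on the agents (Theorem 1).
- There is a lottery over pure profiles under which each agent, with probability at least $1-\varepsilon$, has no such improvement even after seeing all the chosen seeds (Corollary 1).
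- Both relaxations are needed. Below factor 2, half of the agents may have to be exceptions (Fact 1). For every constant factor, some game with agent-specific action spaces requires an exception (Fact 2).

The proof fixes agents in stages while lowering a bound on what the remaining agents can earn. Its main step looks ahead to the cheapest way of lowering this bound by a large factor. If that is far more expensive than halving the bound, we halve it and charge the cost to later stages. Otherwise we use the look-ahead solution as a fictitious competitor. It is never played, but it isolates a block of agents whose audience is hard to take away.

**Organization.** Sec. II reviews earlier work and Sec. III defines the game. Sec. IV proves the main theorem, Sec. V gives the limiting examples, and Sec. VI concludes. The lemmas are proved in the Appendix.

## II. Related Work

Competitive influence games were introduced by Bharathi *et al.* [2], and the efficiency bounds in [1] rest on the valid utility systems of Vetta [3]. For pure equilibria on general graphs, the known results are mostly negative. They may fail to exist, and deciding existence is NP-hard, both in Voronoi games [4] and in the diffusion game of Alon *et al.* [5], [6].

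Positive results need additional structure. Fournier [7] obtains multiplicative approximate equilibria in Hotelling games on networks, for a regular consumer density and a number of players that is large in terms of the instance. Frongillo *et al.* [8] obtain exact equilibria in position-optimization games when the number of players is at least twice the inverse of the smallest target probability. Kalai [9] and Azrieli and Shmaya [10] obtain additive guarantees when each player has little effect on every other, which is false for cascades. For the related free-entry problem of Fish *et al.* [11], the general bounds in [11], [12] grow linearly with the number of locations. We know of no published result that gives a constant factor, for most agents, with arbitrary networks and action spaces.

Several ingredients of our argument come from elsewhere. Excusing a small fraction of the players was studied for mixed equilibria by Babichenko *et al.* [13]. Lemma 2 is a variant of the ordinal Lindahl equilibrium of Nguyen *et al.* [14], whose random incomes correspond to our random quotas. Lemma 3 adapts the iterated rounding of Jiang *et al.* [15] to the constraint of one action per agent. Treating players in decreasing order of scale is due to Caragiannis *et al.* [16] in congestion games, where a potential function is available. The choice of a thin band in Lemma 4 is the usual region-growing argument. The new ingredient is the look-ahead, which makes such a band available although the scales are not known in advance.

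## III. Model

### A. Influence Diffusion

We use the PIC model of [1]. The network is a finite directed graph on a node set $V$, with a success probability on each edge. The rumor has a fixed seed set $a_r$. Each agent $i\in\{1,\dots,k\}$ chooses a seed set $a_i$ from its *action space* $\mathcal A_i$, an arbitrary nonempty family of subsets of $V$. Budgets are a special case. A *full-action* is a pure profile $A=(a_1,\dots,a_k)$, and $A(i,c)$ is obtained from $A$ by replacing $a_i$ with $c$.

An active node contacts its out-neighbors one per time step, in a uniformly random order, whether or not they are already active. A node joins the first cascade that reaches it successfully. Simultaneous arrivals, including those at time 0, are resolved by a strict priority order on the cascades. This order is common to all nodes, and the rumor is first in it.

A *realization* $g$ fixes the successful edges and all contact orders. The length of an edge is its position in the contact order of its tail, and $\mathrm{dis}^g$ denotes distance along successful edges. Drawing $g$ first and then spreading deterministically gives the same distribution of outcomes [1, Theorem 1].

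The private utility $\sigma_i(A)$ is the expected number of nodes in the cascade of agent $i$. The social utility $\gamma(A)$ is the expected number of nodes outside the rumor cascade.

**Definition 1.** Agent $i$ is *$\alpha$-satisfied* under $A$ if $\sigma_i(A(i,c))\le\alpha\,\sigma_i(A)$ for every $c\in\mathcal A_i$.

### B. Ranking Games

**Definition 2.** A *ranking game* has finitely many agents, with disjoint, finite and nonempty action spaces, and a set $U$ of *clients* with a finite measure $\mu$. Each client has a strictly ordered *list* of some of the actions. A client is won by the first played action on its list, if there is one. The utility $\sigma_i$ is the mass of the clients won by agent $i$.

Actions are labeled by their owners, so disjointness is no restriction.

**Lemma 1.** *The rumor-oblivious game is a ranking game. Its clients are the pairs $(g,v)$, with mass $\Pr[g]$. Such a client lists the actions $c$ with $\mathrm{dis}^g(c,v)<\mathrm{dis}^g(a_r,v)$, ordered by distance, then by the priority of their owners, and then arbitrarily.*

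*Proof.* See Appendix A. ∎

Voronoi games that split ties equally are also ranking games: a client is a vertex together with a uniformly random order of the players. So is the continuous-time game of [2].

## IV. A Game-Theoretical Analysis

### A. Pure Equilibria for Almost All Agents

**Theorem 1.** *For every $\varepsilon\in(0,1)$ there is $\alpha(\varepsilon)=\exp(O(\varepsilon^{-1}\log^2(2/\varepsilon)))$ such that the following holds. In every ranking game, and for all positive weights $w_1,\dots,w_k$ summing to 1, there is a full-action under which the agents that are not $\alpha(\varepsilon)$-satisfied have total weight at most $\varepsilon$.*

Equal weights leave at most $\varepsilon k$ exceptions. Since the weights are arbitrary, the risk of being an exception can also be shared evenly.

**Corollary 1.** *Every ranking game has a distribution over full-actions under which each agent is $\alpha(\varepsilon)$-satisfied with probability at least $1-\varepsilon$.*

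*Proof.* The minimum over $A$ of the weight of the unsatisfied agents is continuous in $w$. It is therefore at most $\varepsilon$ on the whole probability simplex. Apply the minimax theorem. ∎

The exceptional agents can also be used against the rumor. Let $\Omega$ maximize $\gamma$, and let $\gamma_0$ be the social utility without positive cascades.

**Corollary 2.** *If $k\ge2/\varepsilon$, the rumor-oblivious game has a full-action $A$ under which at most $\varepsilon k$ agents are not $\alpha(\varepsilon/2)$-satisfied and*
$$\gamma(A)-\gamma_0\ge\tfrac{\varepsilon}{4}\,\bigl(\gamma(\Omega)-\gamma_0\bigr).$$

*Proof.* By Lemma 1, $\gamma(A)-\gamma_0$ is the mass of the clients that the rumor can reach and that list an action of $A$. Under $\Omega$, credit each such client to its winner. Keep the $\lfloor\varepsilon k/2\rfloor\ge\varepsilon k/4$ agents with the largest credit at their actions in $\Omega$. Cutting every list at the first of these actions leaves a ranking game among the other agents. Apply Theorem 1 to it with equal weights and parameter $\varepsilon/2$. ∎

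The rest of this section proves Theorem 1.

### B. Some Notations

A *partial action* $X$ is a set of actions with distinct owners. These owners are *fixed*, their total weight is $w(X)$, and the other agents are *free*. For an action $c$ and a set $S$ of actions, define
$$D(c,S)=\{u\in U:\ u\text{ lists }c\text{ and lists no action of }S\text{ above }c\}.$$
This set shrinks as $S$ grows.

**Definition 3.** A partial action $X$ is *$\rho$-calm* if $\mu(D(c,X))\le\rho w_i$ for every free agent $i$ and every $c\in\mathcal A_i$. We write $N_X(\rho)$ for the least weight of a partial action $Z$ of free agents such that $X\cup Z$ is $\rho$-calm.

The quantity $N_X(\rho)$ is well defined, because fixing all agents gives a calm partial action. If $X$ is $\rho$-calm and $i$ is free under $X$, then
$$\sigma_i(A(i,c))\le\rho w_i\quad\text{for every full-action }A\supseteq X\text{ and every }c\in\mathcal A_i.\tag{1}$$

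We use the constants
$$\ell=\max\{10,\lceil\log_2(8/\varepsilon)\rceil\},\quad \eta=2^{-\ell},\quad \Gamma=\eta^{-11},\quad B=6\ell/\eta,\quad R=\Gamma^{B+1},$$
and we put $\alpha(\varepsilon)=4R$. This has the order stated in Theorem 1. Since $\ell\ge10$,
$$\log_2(R\Gamma)+2\le 67\ell^2/\eta\le\eta^{-3}/4.\tag{2}$$

### C. Fractional Actions

Attach to every client countably many independent labels, each uniform on $[1,2]$. Formally, we take the product of $U$ with the label space, which changes no utility.

Fix a set $F$ of agents, a set $S$ of actions, a set $Y$ of clients and a number $b>0$. The *quota* $\beta_u\in[b,2b]$ of client $u$ is $b$ times a label that has not been used before. In particular, $Y$ does not depend on that label.

A *fractional action* is a vector $x\ge0$ on the actions of the agents in $F$, with $y_i:=x(\mathcal A_i)\le1$ for each $i\in F$. For every action $c$ of any agent, put
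$$E_c=\{u\in Y\cap D(c,S):\ \text{the actions above }c\text{ on the list of }u\text{ have total }x\text{-value}<\beta_u\}.$$
We call $c$ *early* for $u$ if $u\in E_c$. Define
$$p_i=\max_{c\in\mathcal A_i}\mu(E_c),\qquad z_u=\sum_{c\text{ early for }u}x_c .$$

Two properties will be used repeatedly.

**(P1)** The early actions of a client form a prefix of its list. Hence $z_u\le2b+1$.

**(P2)** If $u\in Y\cap D(c,S)$ and $z_u<b$, then $u\in E_c$.

For (P2), suppose that $c$ is not early, and let $c_0$ be the first action on the list that is not early. No action of $S$ is above $c_0$, so the actions above $c_0$ have value at least $\beta_u\ge b$. All of them are early, which gives $z_u\ge b$.

**Lemma 2.** *For every $\lambda\ge0$ there is a fractional action $x$ such that, for each $i\in F$:*

*(a) if $c\in\mathcal A_i$ and $x_c>0$, then $\mu(E_c)=p_i\ge\lambda w_i$;*

*(b) if $y_i<1$, then $p_i\le\lambda w_i$.*

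*In particular, $\int z_u\,d\mu=\sum_{i\in F}y_ip_i$.*

*Proof.* See Appendix B. ∎

By rounding such vectors repeatedly, a set of agents of small weight can make a small set of clients unattractive to all the others.

**Lemma 3.** *Let $X$ be a partial action, let $Y$ be a set of clients depending on finitely many labels, and let $\tau>0$. There is a partial action $Z$ of free agents with $w(Z)\le16\mu(Y)/\tau$ such that*
$$\mu\bigl(Y\cap D(c,X\cup Z)\bigr)\le\tau w_i$$
*for every agent $i$ that is free under $X\cup Z$ and every $c\in\mathcal A_i$.*

*Proof.* See Appendix C. ∎

### D. Looking Ahead

The next lemma is the central step. It applies when dividing the bound $\rho$ by $R$ is not much more expensive than dividing it by 2.

**Lemma 4.** *Let $X$ be $\rho$-calm, and suppose that $n:=N_X(\rho/2)>\eta^4N_X(\rho/R)$. Then there are a partial action $H$ of free agents, a number $r\ge\rho/R$, and a set of agents of $H$, called protected, with the following properties.*

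*(a) We have $w(H)\ge\eta^2n$, and the unprotected agents of $H$ have weight at most $5\eta\,w(H)$.*

*(b) Under $X\cup H$, each protected agent $i$ wins all clients of a set $K_i$ with $\mu(K_i)\ge rw_i/2$.*

*(c) Let $K$ be the union of the sets $K_i$. If $h$ is free under $X\cup H$ and $c\in\mathcal A_h$, then*
$$\mu\bigl(K\cap D(c,X\cup H)\bigr)\le rw_h/\Gamma .$$

*Proof.* See Appendix D. ∎

By (1) and (b), a protected agent is satisfied as long as it keeps half of $K_i$. By (c), a later agent can spoil this only for agents of much smaller total weight than its own.

### E. The Proof of Theorem 1

We may assume that $\mu(U)>0$. Consider the following infinite process.

> **Algorithm 1: Settle or Close**
>
> 1. Set $X\leftarrow\emptyset$, $\rho\leftarrow\mu(U)/\min_iw_i$ and $Q\leftarrow0$.
> 2. Repeat the following forever.
>    - **Closing round.** If $N_X(\rho/2)\le\eta^4\bigl(N_X(\rho/R)+Q\bigr)$, add to $X$ a partial action attaining $N_X(\rho/2)$. Then set $\rho\leftarrow\rho/2$ and $Q\leftarrow0$.
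>    - **Settling round.** Otherwise, add to $X$ the partial action $H$ of Lemma 4, and set $Q\leftarrow Q+w(H)$.

At the start of every round, $X$ is $\rho$-calm. Each settling round fixes at least one agent, so there are at most $k$ such rounds and $\rho$ tends to 0. The partial action $X$ eventually stops changing.

Give every agent that is never fixed an arbitrary action, and call the resulting full-action $A$. By (1), such an agent obtains utility 0 from every action. It is therefore satisfied, and it takes no mass from the others.

An *epoch* consists of the rounds that start with a given value of $\rho$, so it ends with one closing round. Let $W_e$ be the weight fixed in epoch $e$. Then $\sum_eW_e\le1$.

Call a settling round *late* if it is among the last $\eta^{-7}$ settling rounds of its epoch. Call a protected agent $i$ *robbed* if $\sigma_i(A)<rw_i/4$, where $r$ is the number from its round.

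A protected agent that is not robbed has utility at least $\rho w_i/(4R)$, where $\rho$ is the value in its round. By (1), it is $4R$-satisfied. Every unsatisfied agent thus belongs to one of the following four groups.

**1) Agents fixed in closing rounds.** Put $L=\log_2R$, and consider the state $(X,\rho,Q)$ at the start of the closing round of epoch $e$. At the start of epoch $e+L$, the process holds a $(\rho/R)$-calm extension of $X$. Hence
$$N_X(\rho/R)\le W_e+W_{e+1}+\dots+W_{e+L-1}.$$
Also $Q\le W_e$. Summing the closing condition over all epochs and using (2), this group has weight at most $\eta^4(L+1)\le\eta$.

**2) Unprotected agents of settling rounds.** By Lemma 4(a), their weight is at most $5\eta$.

**3) Agents of settling rounds that are not late.** In a settling round we have $n>\eta^4Q$, so $w(H)\ge\eta^6Q$. Each settling round therefore multiplies $Q$ by at least $1+\eta^6$. If epoch $e$ has settling rounds that are not late, then together they fix weight at most
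$$(1+\eta^6)^{-\eta^{-7}}W_e\le2^{-1/\eta}W_e\le\eta W_e .$$
This group has weight at most $\eta$.

**4) Robbed agents of late rounds.** Fix a late round, with parameters $\rho$ and $r$ and client set $K$. For an agent $h$ fixed in a later round, let $m_h$ be the mass of $K$ that $h$ wins under $A$.

The sets $K_i$ are disjoint, and a robbed agent $i$ has lost mass at least $rw_i/4$ from $K_i$. The robbed agents of this round therefore have weight at most $\sum_h4m_h/r$. Charge the amount $4m_h/r$ to $h$.

Lemma 4(c) gives $m_h\le rw_h/\Gamma$. If $h$ is fixed $d\ge0$ epochs after this round, then (1) also gives
$$m_h\le2^{-d}\rho w_h\le2^{-d}R\,rw_h .$$
Each epoch has at most $\eta^{-7}$ late rounds. By (2), the total charge to $h$ is at most
$$4\eta^{-7}w_h\sum_{d\ge0}\min\Bigl\{\frac1\Gamma,\frac R{2^{d}}\Bigr\}
=4\eta^{-7}w_h\,\frac{\log_2(R\Gamma)+2}{\Gamma}\le\eta w_h .$$
This group has weight at most $\eta$.

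The four groups together have weight at most $8\eta\le\varepsilon$. This proves Theorem 1. ∎

## V. Discussions on the Two Relaxations

Theorem 1 allows both a multiplicative loss and exceptional agents. We now show that each is needed in the PIC model itself.

The examples use finitely many *sites*, of which each agent occupies one. There are finitely many client types, each with a rational mass and a list of sites. A shared site belongs to its occupant of highest priority.

To turn such an example into a network, let $\Delta$ be the number of types, and give every edge probability 1. Make each site a node, and make the rumor seed an isolated node. Replace a type of mass $m$ by a directed path of $qm$ nodes, where $q$ is a large common denominator. If a site is $j$-th on the list of the type, join it to the first node of that path by a new path of $j\Delta$ edges.

The $j$-th site then arrives at a time between $j\Delta$ and $j\Delta+\Delta-1$, so the list is respected in every realization. Each utility equals $q$ times its value in the example, up to an error bounded independently of $q$. Thus an agent that is not $\alpha$-satisfied in the example remains so in the network when $q$ is large.

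**Fact 1.** *For every $\alpha<2$ there are rumor-oblivious games with arbitrarily many agents in which, under every full-action, at least half of the agents are not $\alpha$-satisfied.*

*An example.* Two agents choose among the sites of $\mathbb Z_m$. Type $u\in\mathbb Z_m$ has mass $1/m$ and list $u,u+1,\dots,u-1$. One agent has utility at most $1/2$. By moving to the site just before its opponent, it obtains $1-1/m$, which exceeds $\alpha/2$ for large $m$. Take disjoint copies, each with its own two agents. ∎

**Fact 2.** *For every $\alpha$ there is a rumor-oblivious game, with agent-specific action spaces, in which no full-action makes all agents $\alpha$-satisfied. Consequently, the factor in Theorem 1 must tend to infinity as $\varepsilon\to0$.*

*An example.* Let $\alpha$ be a positive integer, and choose $M$ with $\sum_{j=1}^M1/j>4\alpha^3$. Anbalagan *et al.* [17] proved that for every $M$ there is a finite digraph with no directed cycle of length at most $M$ in which every set of at most $M$ vertices has a common in-neighbor. For each vertex $v$ of such a digraph, create sites $s_v,t_v,o_v$ and the following clients:

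- mass $4\alpha^2$ with list $s_v,t_v$;
- mass $2\alpha$ with list $o_v$;
- a *pool* of mass 1 that lists $t_v$ first, followed by the sites $s_{v'}$ of the in-neighbors $v'$ of $v$ in uniformly random order.

Each vertex $v$ has a *keeper*, an agent that chooses $t_v$ or $o_v$. There are also $M$ *roamers*, each of which may choose any site $s_v$.

Suppose that all agents are $\alpha$-satisfied, and let $O$ be the set of vertices chosen by roamers. If $v\in O$, its keeper obtains 1 at $t_v$ and $2\alpha$ at $o_v$, so it must choose $o_v$. If $v\notin O$, it obtains $4\alpha^2+1$ at $t_v$, so it must choose $t_v$. The pool of $v$ is thus available to the roamers exactly when $v\in O$.

Let $v^*$ be a common in-neighbor of $O$. It lies outside $O$, because there are no loops. If two roamers shared a site, one would have utility 0 and would gain by moving to $s_{v^*}$. Hence $|O|=M$.

The set $O$ induces an acyclic digraph. Order it as $v_1,\dots,v_M$ so that all arcs go forward. The roamer at $v_M$ reaches no available pool, so its utility is $4\alpha^2$. At $s_{v^*}$ it would face at most $j-1$ rivals for the pool of $v_j$. It would therefore obtain at least $\sum_j1/j>4\alpha^3$, a contradiction. ∎

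## VI. Conclusion and Future Work

Every rumor-oblivious game has a pure profile that is stable up to a constant factor for all but a prescribed small fraction of the agents. With arbitrary action spaces, no constant factor can cover them all.

Three questions remain. Our factor is exponential in $1/\varepsilon$, whereas Fact 2 shows only that it must be unbounded, so its true order is open. Algorithm 1 uses fixed points and exact values of $N_X$, and we make no claim about its running time. Finally, Corollary 2 guarantees only an $\varepsilon/4$ share of the optimal blocking effect. It would be valuable to obtain a share that does not depend on $\varepsilon$.

## Appendix: Proofs

### A. Proof of Lemma 1

Fix a realization $g$ and a full-action. Let $t(v)$ be the least distance to $v$ from any seed set, including that of the rumor. Contact orders do not depend on the cascades, so $v$ is activated at time $t(v)$ whenever this is finite. Call a cascade *nearest* to $v$ if its seed set is at distance $t(v)$.

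We show by induction on $t(v)$ that $v$ joins its nearest cascade of highest priority. For $t(v)=0$, this is the rule for seeds.

Let $t(v)>0$. The successful contacts of $v$ at time $t(v)$ come from the nodes $v'$ for which the edge $(v',v)$ is successful and has length $t(v)-t(v')$. Every cascade nearest to such a node $v'$ is also nearest to $v$. By induction, only nearest cascades reach $v$ at time $t(v)$.

Let $C$ be the nearest cascade of highest priority, and let $v'$ precede $v$ on a shortest path from its seeds. Then $C$ is nearest to $v'$, since otherwise $v$ would be reached earlier. It also has the highest priority among the cascades nearest to $v'$. By induction $v'$ joins $C$, and so does $v$.

Thus $v$ joins the cascade of agent $i$ exactly when $a_i$ is the first played action on the list of $(g,v)$. Taking expectations proves the lemma. ∎

### B. Proof of Lemma 2

There are finitely many possible lists, and the quota is uniform and independent of both the list and $Y$. Each $\mu(E_c)$ is therefore a continuous function $f_c(x)$.

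The fractional actions form a compact convex set. Map $x$ to the set of fractional actions $x'$ that maximize
$$\sum_{i\in F}\sum_{c\in\mathcal A_i}x'_c\,\bigl(f_c(x)-\lambda w_i\bigr).$$
This map has nonempty convex values and a closed graph. By Kakutani's theorem, it has a fixed point $x$.

At this point, each agent uses only actions with the largest coefficient, and only if that coefficient is nonnegative. If the coefficient is positive, the agent uses total value 1. These statements are (a) and (b). Finally,
$$\int z_u\,d\mu=\sum_cx_c\,\mu(E_c)=\sum_{i\in F}y_ip_i .\qquad∎$$

### C. Proof of Lemma 3

We run a random process, starting from $X_1=X$ and $Y_1=Y$.In step $t\ge1$, apply Lemma 2 to the free agents of $X_t$, with $S=X_t$, client set $Y_t$, $b=3$ and $\lambda=\tau2^{-t}$. Independently, each free agent $i$ draws $c\in\mathcal A_i$ with probability $x_c$, and stays free with probability $1-y_i$. Add the drawn actions to $X_t$ to obtain $X_{t+1}$. Let $Y_{t+1}$ consist of the clients of $Y_t$ that have $z_u\ge3$ and for which no early action was drawn.

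For a given client, the probability that no early action is drawn is at most $e^{-z_u}$. Since $e^3>20$,
$$\mathbb E\,\mu(Y_t)\le20^{-(t-1)}\mu(Y).$$
The sets $Y_t$ decrease, so $\mu(Y_t)\to0$ almost surely.

By Lemma 2(a) and (P1), the expected weight fixed in step $t$, given the past, is
$$\sum_iy_iw_i\le\frac{2^t}{\tau}\sum_iy_ip_i=\frac{2^t}{\tau}\int z_u\,d\mu\le\frac{7\cdot2^t}{\tau}\,\mu(Y_t).$$
Let $Z$ be the set of all drawn actions. Then
$$\mathbb E\,w(Z)\le\frac{14\mu(Y)}{\tau}\sum_{t\ge1}10^{-(t-1)}\le\frac{16\mu(Y)}{\tau}.$$
Choose an outcome with $w(Z)\le16\mu(Y)/\tau$ and $\mu(Y_t)\to0$.

Let $i$ be an agent that is never fixed, and let $c\in\mathcal A_i$. Consider a client $u\in D(c,X\cup Z)$ that lies in $Y_t\setminus Y_{t+1}$. We claim that $c$ is early for $u$ in step $t$. If $z_u<3$, this follows from (P2). Otherwise, an early action of $u$ was drawn. That action is not above $c$, so the claim follows from (P1).

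Since $i$ stayed free, it had $y_i<1$ in step $t$. By Lemma 2(b), these clients have mass at most $\tau2^{-t}w_i$. Summing over $t$ completes the proof. ∎

### D. Proof of Lemma 4

Let $Z$ attain $N_X(\rho/R)$, and let $F$ be the set of its owners. By assumption,
$$w(F)<\eta^{-4}n.\tag{3}$$
The actions of $Z$ serve only to define which actions are early.

Apply Lemma 2 to $F$, with $S=X\cup Z$, $Y=U$, $b=\eta$ and $\lambda=0$. Below, "free" means free under $X$. Since $X$ is $\rho$-calm and $X\cup Z$ is $(\rho/R)$-calm,
$$p_i\le\rho w_i\ \text{ for every free }i,\qquad p_i\le\rho w_i/R\ \text{ for every free }i\notin F.\tag{4}$$
Every $i\in F$ with $p_i>0$ has $y_i=1$. Hence
$$P:=\sum_{i\in F}p_i=\int z_u\,d\mu .$$

**Step 1: $P$ is large.** Let $T$ be the set of clients that have $z_u\ge\eta$ or for which some action of $Z$ is early. The first kind has mass at most $P/\eta$, and the second has mass at most $P$. So $\mu(T)\le2P/\eta$.

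We claim that, for every action $c$,
$$D(c,X)\subseteq E_c\cup T.\tag{5}$$
Take $u\in D(c,X)\setminus T$. Suppose that $u$ lists an action of $Z$ above $c$, and let $c'$ be the first such action. Then $u\in D(c',X\cup Z)$ and $z_u<\eta$. By (P2), $c'$ is early for $u$, which contradicts $u\notin T$. Therefore $u\in D(c,X\cup Z)$, and (P2) gives $u\in E_c$.

We now build a $(\rho/2)$-calm extension of $X$. First give an arbitrary action to each free agent with $p_i>\rho w_i/4$. By (4), these agents lie in $F$, so their weight is at most $4P/\rho$. Then apply Lemma 3 to $T$ with $\tau=\rho/4$. This fixes further weight at most $128P/(\eta\rho)$. By (5), the result is $(\rho/2)$-calm. Consequently,
$$n\le\frac{132\,P}{\eta\rho}.\tag{6}$$

**Step 2: there is a thin band.** For $1\le j\le B+1$, let
$$I_j=\{i\text{ free}:\ p_i>\rho\,\Gamma^{-j}w_i\}.$$
These sets increase with $j$. Since $R=\Gamma^{B+1}$, (4) shows that all of them lie in $F$.

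Again by (4), we have $P\le\rho\,w(I_1)+\rho\,w(F)/\Gamma$. Together with (3), (6) and $\eta\le2^{-10}$, this gives
$$w(I_1)\ge\frac{\eta n}{132}-\eta^7n\ge\eta^2n .$$
It follows that $w(I_{B+1})\le w(F)<\eta^{-6}w(I_1)$.

On the other hand, $(1+\eta)^B\ge2^{6\ell}=\eta^{-6}$. There is therefore an index $j\le B$ with
$$w(I_{j+1})\le(1+\eta)\,w(I_j).\tag{7}$$
Put $r=\rho\,\Gamma^{-j}$, so that $r\ge\rho/R$.

**Step 3: rounding.** Every $i\in I_{j+1}$ has $y_i=1$. Let each of these agents independently draw an action $a_i$ according to $x$, and let $H$ be the set of drawn actions.

For $i\in I_j$, let $K_i$ be the set of clients of $E_{a_i}$ that $i$ wins under $X\cup H$. Call $i$ *protected* if $\mu(K_i)\ge p_i/2$.

Condition on $a_i$. By Lemma 2(a), $\mu(E_{a_i})=p_i$. A client of $E_{a_i}$ lists no action of $X$ above $a_i$, and the actions it does list above $a_i$ have $x$-value less than $2\eta$. The client is thus lost with probability at most $2\eta$. By Markov's inequality, $i$ is unprotected with probability at most $4\eta$.

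Choose an outcome in which the unprotected agents of $I_j$ have weight at most $4\eta\,w(I_j)$. By (7), all unprotected agents of $H$ together have weight at most $5\eta\,w(H)$. Also $w(H)\ge w(I_1)\ge\eta^2n$. This proves (a). Part (b) holds because $p_i>rw_i$ for every $i\in I_j$.

For (c), let $h\notin I_{j+1}$ be free and let $c\in\mathcal A_h$. A client of $K_i\cap D(c,X\cup H)$ lists $c$ above its early action $a_i$. By (P1), it lies in $E_c$. Hence
$$\mu\bigl(K\cap D(c,X\cup H)\bigr)\le p_h\le\rho\,\Gamma^{-j-1}w_h=rw_h/\Gamma .\qquad∎$$
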